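# Limits of Unifier-Based Acyclicity Notions for Existential Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acyclicity notions guarantee that forward chaining with existential rules halts. The strongest notions of Baget, Garreau, Mugnier and Rocher ignore a cycle when its rules cannot be unified or, under nonmonotonic negation, block each other. They were stated to be recognizable in coNP. First, we show that the test is unsound if it inspects only elementary cycles. If cycles may repeat nodes and arity is unbounded, every sound condition that includes the test is PSPACE-hard for plain rules with constants. With negation it is EXPSPACE-hard, hence provably outside coNP. We match both bounds for a precise formulation of the test. Second, we determine the largest class obtainable by unrolling cycles. On a correct position graph computable in polynomial space, it is no harder to recognize, but with stratified negation its models reach fourfold exponential size and entailment is 4EXPTIME-complete.

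## 1 INTRODUCTION

*Existential rules* express ontological knowledge by asserting that certain individuals exist, even when the data does not name them. A common way to answer queries under such rules is to saturate the data with the *chase*. Since entailment is undecidable [3], the chase may run forever, and many *acyclicity notions* have been designed to exclude this.

Baget, Garreau, Mugnier and Rocher [1] express several of these notions as the absence of dangerous cycles in a *position graph*, which they prune by means of unifiers. This turns a notion $Y$ into a stronger notion $Y^U$. They then refine it twice, by composing the rules along each cycle. A cycle is ignored if its unifiers are *incompatible*, which gives $Y^{U+}$. For rules with negation, it is also ignored if the composed rule is *self-blocking*. Both refinements are stated to guarantee termination and to keep recognition in coNP when $Y$ is in coNP [1, Sections 5 and 6].

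We study what this cycle analysis costs and how far it can be extended.

**Paper contributions.** Rules may contain constants and arity is unbounded, unless stated otherwise. The lower bounds on recognition apply to every sound condition that includes the test. The upper bounds apply to the formalization in Section 4, on position graphs computable in polynomial space. The bounds on models and entailment also require the graph to be correct (Section 3.1).

*1. Plain existential rules.* If "cycle" means elementary cycle, every rule set can be rewritten to pass the test, so entailment is undecidable for the accepted sets. If cycles may repeat nodes, recognition is PSPACE-complete. At that price, one can also ignore every cycle that becomes incompatible after some number of turns. Entailment for the resulting class is 3EXPTIME-complete.

*2. Rules with nonmonotonic negation.* Our main result is that every sound condition that includes the self-blocking test, on cycles that may repeat nodes, is EXPSPACE-hard. This holds already for constant-free rules with one existential variable and negation on data predicates only. Cycles of doubly exponential length must be inspected. The bound is tight, even when cycles are unrolled without limit. Entailment for the unrolled class is 4EXPTIME-complete for stratified rules and coN4EXPTIME-complete in general.

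Sections 4 and 5 develop the tools and the first group of results. Section 6 contains the second group.

## 2 PRELIMINARIES

A *nonmonotonic existential* (NME) rule $R$ has a positive body $B^+$, a negative body $B^-$ and a head $H$. These are finite sets of atoms over variables and constants, with $vars(B^-)\subseteq vars(B^+)$. Atoms of $B^-$ are written with **not**. A variable of $H$ is a *frontier* variable if it occurs in $B^+$, and is *existential* otherwise. The rule is *positive* if $B^-=\emptyset$. Distinct rules are assumed to have distinct variables.

A rule set $\mathcal R$ is *semipositive* if no negated predicate occurs in a head. It is *stratified* if its predicates can be ranked so that, in each rule, head predicates rank at least as high as those of $B^+$ and higher than those of $B^-$. We write $n$ for the size of $\mathcal R$ and $w$ for its maximal arity. We set $\exp_0(k)=k$ and $\exp_{i+1}(k)=2^{\exp_i(k)}$.

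A set of *facts* $F$ is a finite set of atoms over constants. Skolemization replaces each existential variable $z$ by $f_z(\vec x)$, where $\vec x$ is the frontier of its rule. The *stable models* of $(F,\mathcal R)$ are those of the resulting logic program [12]. A stratified set has exactly one. For positive rules, it is the result of the *skolem chase* [17].

*Entailment* asks whether a Boolean conjunctive query $Q$ holds in all stable models, with $F$, $\mathcal R$ and $Q$ as input. Constants have *depth* 0. The depth of a functional term is one more than the maximal depth of its arguments, or 1 if it has none.

An *application* $(R,\pi)$ maps the body variables of $R$ to ground terms and each existential variable $z$ to $f_z(\pi(\vec x))$. A *derivation* from $F$ is a sequence of applications, each of which finds $\pi(B^+)$ among $F$ and the earlier heads, and adds at least one new atom. It is *consistent* if no atom of any $\pi(B^-)$ belongs to its result. Every stable model is the result of a consistent derivation, namely a breadth-first evaluation of its reduct.

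A class of rule sets is *sound* if, for each member $\mathcal R$ and each $F$, all stable models of $(F,\mathcal R)$ are finite. For positive rules there is a weaker requirement: $\mathcal R$ is *core-finite* if every $(F,\mathcal R)$ has a finite universal model [9].

## 3 KNOWN ACYCLICITY NOTIONS

### 3.1 Position graphs

Weak acyclicity (*wa*) [11] and its generalizations track how existential variables move between positions. Rule dependencies [2, 9] track which rules can trigger each other. Both families are surveyed in [7], and the following graphs from [1] combine them.

The $j$-th *position* of an atom $a$ is written $[a,j]$. It is *existential* if it holds an existential variable. The basic position graph has a node for each position in a positive body or a head. Within each rule, it has an edge from every body position of a frontier variable $x$ to every head position that holds $x$ or is existential.

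A *position graph* $PG^X(\mathcal R)$ adds some *transition edges* $[h,j]\to[b,j]$, where $h$ is a head atom and $b$ is a positive body atom with the same predicate. The graph $PG^F$ has all of them. The graphs $PG^D$ and $PG^U$ select some of them, by dependencies and by piece-unifiers respectively. We use two properties of these graphs:

- Their edges have polynomial certificates [1, proof of Theorem 4].
- They contain $[h,j]\to[b,j]$ whenever the rule of $b$ depends directly on the rule of $h$, through a non-self-blocking piece-unifier of $b$ with $h$.

A *marking function* $Y$ assigns a set of nodes to each position, and only the cycles within this set are dangerous for that position. The marking *wa* assigns all reachable nodes. **Throughout, position graphs and markings are assumed to be computable in polynomial space.**

We call $PG^X$ *correct* if it contains all edges $[h,j]\to[b,j]$ whenever a consistent derivation maps $b$ to an atom outside $F$ that was first produced from $h$. Clearly $PG^F$ is correct. For other graphs, we state correctness as a hypothesis where it is needed.¹

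¹ For the skolem chase, correctness requires leaving the usefulness test out of rule dependencies. With this test, $p(x,y)\to p(y,z),p(z,y)$ does not depend on itself, although its skolem chase is infinite.

### 3.2 Sequences of rules

Calautti, Gottlob and Pieris [4] use unification along cycles to characterize skolem chase termination for positive rules with one body atom, and prove that problem PSPACE-complete. Our PSPACE lower bound is a close relative of theirs, and uses a machine encoding in the style of [6].

Karimi, Zhang and You [14] unroll cycles a given number of times for the restricted chase. Zhang, Zhang and You [18] consider the positive sets whose terms have depth at most $\exp_k(n)$. They show that entailment for these sets is $(k+2)$EXPTIME-complete and that recognition is in $(k+2)$EXPTIME. Like them, we build long linear orders with the squaring technique of Calì, Gottlob and Pieris [5].

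With negation, R-acyclicity [16] detects blocking between two consecutive rules. Küchenmeister et al. [15] analyze chains of arbitrary length by means of a regular language, with stratification as their goal. Halevy et al. [13] prove that satisfiability of semipositive Datalog is decidable. Proposition 1 below is a finite-state argument of the same family as these two. The tiling encoding in Section 6 is also of a standard kind. Our contribution is to obtain bounds for all sound extensions of the tests of [1], and to locate the limit of these tests (Table 1).

| | Positive rules | NME rules |
|---|---|---|
| Recognition, fixed arity bound $\ge 3$ | in coNP | PSPACE-complete |
| Recognition | PSPACE-complete | EXPSPACE-complete |
| Length of cycles to inspect | exponential | doubly exponential |
| Largest models in $wa^{X*}$ | triply exponential | fourfold exponential |
| Entailment in $wa^{X*}$ | 3EXPTIME-complete | coN4EXPTIME-complete; 4EXPTIME-complete if stratified |

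**Table 1.** Results for a correct position graph whose edges have polynomial certificates, such as $PG^F$. Recognition refers to both $wa^{X+}$ (Definition 3) and $wa^{X*}$ (Definition 5).

## 4 THE COST OF COMPATIBLE CYCLES

We give the definitions for NME rules, so that they also serve in Section 6.

**Definition 1 (Walk).** A *walk* of length $m\ge0$ in $PG^X(\mathcal R)$ is a sequence of edges
$$[h_0,j_0]\to[b_1,j_0]\to[h_1,j_1]\to\dots\to[b_m,j_{m-1}]\to[h_m,j_m],$$
where $h_i$ is in the head and $b_i$ in the positive body of a rule $R_i$. It is *closed* if $m\geq1$ and its last node is its first. A closed walk is *elementary* if it has no other repetition of nodes.

Take copies of $R_0,\dots,R_m$ with disjoint variables. Let $\approx$ be the least equivalence on terms that identifies $h_{i-1}$ with $b_i$, argument by argument, for all $i$. This is the most general unifier along the walk. We say that an existential variable $z$ *reaches* a position if $PG^X(\mathcal R)$ has a path to it from a position of $z$, with no existential position after the first node.

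**Definition 2 (Feasible and compatible walks).** A walk is *feasible* if:

1. no two distinct constants are equivalent;
2. no atom of any $B_i^-$ is equivalent to an atom of any $B_j^+\cup H_j$.

It is *compatible* if, in addition, for each existential variable $z$ of each $R_i$:

3. $z$ is equivalent to no constant and to no other variable of $R_i$;
4. if $z\approx x$ for a variable $x$ of some $B_j^+$, then $z$ reaches every position of $x$ in $B_j^+$.

Condition 1 says that the unified rule $R_0\diamond\dots\diamond R_m$ of [1] exists, and Condition 2 says that it is not self-blocking. Conditions 3 and 4 fix the treatment of existential variables, on which [1] admits several readings. Condition 3 is the usual freshness convention, and Condition 4 follows the proof of [1, Proposition 7]. Subwalks of compatible walks are compatible, since they have fewer atoms and fewer identifications.

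**Example 1 (Self-blocking walk).** Consider $p(x),\mathbf{not}\,q(x)\to r(x,z),p(z),q(z)$. The closed walk $[p(z),1]\to[p(x),1]\to[p(z),1]$ is infeasible, because the first copy of the rule produces the atom that the second copy negates.

**Definition 3 (Cycle tests).** A set $\mathcal R$ belongs to:

- $Y^{X+}$ if no compatible closed walk of $PG^X(\mathcal R)$ starts at an existential position and stays within its $Y$-marking;
- $wa^0$ if no feasible closed walk of $PG^F(\mathcal R)$ contains an existential position;
- $wa^0_{el}$ if no feasible elementary closed walk of $PG^F(\mathcal R)$ contains an existential position.

The class $Y^{U+}$ formalizes the condition of [1, Definition 7] for positive rules and that of [1, Proposition 8] for NME rules.

The other two classes make our lower bounds independent of this formalization. A sequence of unifiers induced by a cycle unifies at least the atoms joined by its transition edges, and further identifications cannot repair a violation of Condition 1 or 2. So the tests of [1] ignore every cycle that is infeasible from all its starting points. They therefore accept all of $wa^0$, whatever the marking, the position graph and the treatment of existential variables. If they inspect only elementary cycles, they accept all of $wa^0_{el}$.

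### 4.1 Elementary cycles

Elementary cycles have polynomial length, so they are the natural certificates for a coNP bound. However, they do not suffice.

**Theorem 1.** *Every positive set $\mathcal R$ can be translated in polynomial time into a positive set $\mathcal R'\in wa^0_{el}$, using two constants, with the same entailments for all facts and queries over the predicates of $\mathcal R$. Hence $wa^0_{el}$ is unsound and has undecidable entailment.*

*Proof:* Replace each rule $B\to H$ by the following five rules, where $\vec v$ lists the variables of $H$, and $g,g'$ are fresh predicates specific to that rule:
$$\begin{aligned}
S_1&: B\to g(\vec v,0,0) & S_2&: g(\vec v,x,y)\to g(\vec v,y,1)\\
S_3&: g(\vec v,1,1)\to g'(\vec v,0,0) & S_4&: g'(\vec v,x,y)\to g'(\vec v,y,1)\\
S_5&: g'(\vec v,1,1)\to H
\end{aligned}$$
Rule $S_1$ has the same frontier and existential variables as $B\to H$. The other rules pass $\vec v$ unchanged to $H$. So the skolem chase is unchanged on the original predicates.

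Existential positions occur only in the rules $S_1$. A cycle leaving such a position keeps the same argument index until it enters $S_5$. It thus follows $S_1S_2^aS_3S_4^bS_5$, with $a,b\le1$ if it is elementary. The segment $S_1S_2^aS_3$ is then infeasible, since it identifies $(0,0)$ or $(0,1)$ with $(1,1)$. The same holds for $S_3S_4^bS_5$. The starting point of the cycle interrupts at most one of these two segments, so $\mathcal R'\in wa^0_{el}$. Undecidability follows from [3]. □

### 4.2 Arbitrary closed walks

Although walks are unbounded in length, they have a finite description. Let
$$N=n(2n)^{2w}\ \text{ if $\mathcal R$ is positive},\qquad N=n(2n)^{2w}\cdot2^{\,n(2n)^w}\ \text{ otherwise.}$$

**Proposition 1.** *There is a directed graph with at most $N$ states, some of them initial, with the following properties. Each state is attached to a head position, and each edge to a walk of length one. The compatible walks are exactly the walks traced by paths from initial states. Given $PG^X(\mathcal R)$, initial states and edges can be verified in nondeterministic time polynomial in $n+\log N$.*

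The proof is in the appendix. For the lower bounds, we place a computation on a cycle. We use two copies of it, so that the starting point of the cycle does not matter.

**Definition 4 (Module, run, ring).** A *module* $\mathcal M$ is a set of rules without existential variables, whose predicates are divided into *control* and *data* predicates, such that:

- each head is a single control atom;
- each body consists of one positive control atom and any number of data literals;
- these two control atoms have the same variable $u$, the *token*, as first argument, and $u$ occurs nowhere else;
- there are unary control predicates $in$, which occurs in no head, and $out$, which occurs in no body.

A *run* is a sequence of rule instances from an $in$-atom to an $out$-atom. Each head must be the control atom of the next body, and no data atom may occur both positively and negatively.

The set $ring(\mathcal M)$ contains two copies of $\mathcal M$. The pair $(in,out)$ is renamed $(g_1,g_2)$ in the first and $(g_2,g_3)$ in the second, and the other control predicates are renamed apart. It also contains
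$$g_3(u)\to e(u,z),\qquad e(v,u)\to g_1(u).$$

Note that $ring(\mathcal M)$ is semipositive and has one existential position.

**Lemma 1.** *Let $\mathcal M$ be a module.*

*(a) Every feasible closed walk of $PG^F(ring(\mathcal M))$ that contains the existential position yields a run of $\mathcal M$ no longer than the walk. In particular, if $\mathcal M$ has no run, then $ring(\mathcal M)\in wa^0$.*

*(b) If $\mathcal M$ has a run, then the stable model of $(F,ring(\mathcal M))$ is infinite for some $F$. If moreover $\mathcal M$ is positive, then $ring(\mathcal M)$ is not core-finite.*

*(c) If $\mathcal M$ has a run, then $ring(\mathcal M)\notin wa^{X+}$ for $X\in\{F,D,U\}$.*

*Proof:* (a) Paths from the existential position meet only second positions of $e$-atoms and first positions of control atoms. Read cyclically from there, the walk uses $e(v,u)\to g_1(u)$, then a segment of the first copy from $g_1$ to $g_2$, then a segment of the second copy from $g_2$ to $g_3$. Its starting point interrupts at most one of these segments. By Conditions 1 and 2, the unifier turns the other into a run.

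(b) Let $F$ consist of $g_1(a)$ and the positive data atoms of a shortest run, with terms read as constants. No rule derives data atoms, so all data literals of the run hold in the stable model. The token can be replaced by any term $t$. Hence $g_1(t)$ yields $g_2(t)$, $g_3(t)$, $e(t,f_z(t))$ and $g_1(f_z(t))$, and the $e$-atoms form an infinite path without cycles. In the positive case, every finite model has an $e$-cycle, so none is universal.

(c) A shortest run repeats no control atom. In the derivation from (b), each application therefore uses the atom just added, and its own head is not yet satisfied. So each rule depends directly on the previous one, through the unifier of the two atoms concerned. This unifier is not self-blocking. It is a piece-unifier, because $z$ only meets a body with a single atom.

Thus the closed walk along which $f_z(a)$ travels lies in all three graphs. The derivation instantiates it, which gives Conditions 1–3. The variable $z$ is identified only with variables $u$, which occur once per body, so the walk itself supplies the paths for Condition 4. □

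**Theorem 2 (Complexity, positive rules).** *Consider positive rule sets only.*

*(a) Every class that includes $wa^0$ and contains only core-finite sets is PSPACE-hard to recognize.*

*(b) Recognizing $Y^{X+}$ is in PSPACE. It is PSPACE-complete if the class is sound, and also for $wa^{F+}$, $wa^{D+}$ and $wa^{U+}$.*

*(c) For bounded arity, recognizing $wa^{X+}$ is in coNP, provided that the edges of $PG^X$ have polynomial certificates.*

*Proof:* (a) Take a deterministic Turing machine that uses $p$ cells on a given input, where $p$ is polynomial in the input length. The control atom $c_{q,j}(u,x_1,\dots,x_p)$ represents the configuration with state $q$, head on cell $j$ and tape $\vec x$. A transition that reads $a$, writes $a'$, enters $q'$ and moves to cell $j'$ gives the rule
$$c_{q,j}(u,x_1,\dots,a,\dots,x_p)\to c_{q',j'}(u,x_1,\dots,a',\dots,x_p),$$
with $a$ and $a'$ in cell $j$. One more rule leads from $in(u)$ to the initial configuration, and for accepting $q$ we add $c_{q,j}(u,\vec x)\to out(u)$. This module has a run iff the machine accepts. By Lemma 1(a,b), its ring belongs to the class iff the machine does not accept.

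(b) In the graph of Proposition 1, search for a nonempty path from an initial state attached to an existential position to a state attached to the same position, staying within the marking. This takes nondeterministic space polynomial in $n+\log N$, and Savitch's theorem applies. Hardness follows from the reduction in (a), with Lemma 1(c) for the three named classes.

(c) A shortest such path has length at most $N$, which is now polynomial. Guess it, together with certified edges of $PG^X$ that support the walk and Condition 4. □

## 5 FURTHER REFINEMENTS

The test $wa^{X+}$ rejects a set as soon as a cycle can be traversed once. We now allow any bounded number of turns. The *weight* of a walk is the number of occurrences of existential positions in it.

**Definition 5 (Unrolled test).** A set $\mathcal R$ belongs to $wa^{X*}$ if the compatible walks of $PG^X(\mathcal R)$ have bounded weight.

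In a set from $wa^{X+}$, no compatible walk visits an existential position twice, so weights are at most $n$. Hence $wa^0\subseteq wa^{X+}\subseteq wa^{X*}$. Weight controls the depth of terms, as proved in the appendix:

**Proposition 2.** *If $PG^X$ is correct and a consistent derivation produces a term of depth $d\geq1$, then there is a compatible walk of weight $d$.*

**Theorem 3.** *For a set $\mathcal R$ of NME rules, the following are equivalent:*

*(i) $\mathcal R\in wa^{X*}$;*

*(ii) every closed walk that contains an existential position becomes incompatible when repeated sufficiently often;*

*(iii) every compatible walk has weight at most $N$.*

*This can be decided in space polynomial in $n+\log N$. If it holds and $PG^X$ is correct, then every consistent derivation from $F$ contains at most $(\|F\|+n)^{(n+2)^N}$ terms. In particular, $wa^{X*}$ is then sound.*

*Proof:* The implications (iii)⇒(i)⇒(ii) are immediate. Suppose that (iii) fails. Then a path from an initial state in Proposition 1 repeats a state attached to an existential position. The loop at this state can be repeated at will. So all powers of the corresponding closed walk are subwalks of compatible walks, and (ii) fails.

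Thus $\mathcal R\notin wa^{X*}$ iff such a loop is reachable from an initial state, which can be checked within the stated space.

By Proposition 2, terms have depth at most $N$. Let $c=\|F\|+n\geq2$, and let $t_d$ count the terms of depth at most $d$. Then $t_0\le c$ and $t_{d+1}\le c+n\,t_d^{\,n}$, so $t_d\le c^{(n+2)^d}$ by induction. □

Item (ii) is the sense in which $wa^{X*}$ is the limit of the method. Every set outside it has a dangerous cycle that survives any amount of unrolling. Under the hypotheses of Theorem 2(c), the path and the loop have polynomial length, so recognizing $wa^{X*}$ is also in coNP.

To build large models, we use binary counters. For $1\le j\le k$, define the $k$-tuples
$$\alpha_j=(i_1,\dots,i_{j-1},0,1,\dots,1),\qquad\beta_j=(i_1,\dots,i_{j-1},1,0,\dots,0),$$
where $i_1,\dots,i_{j-1}$ are variables. Every tuple in $\{0,1\}^k$ other than $\vec1$ matches exactly one $\alpha_j$, and $\beta_j$ is then its successor.

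**Theorem 4.** *Let $PG^X$ be correct. On positive rules, recognizing $wa^{X*}$ is PSPACE-complete, and entailment for $wa^{X*}$ is 3EXPTIME-complete.*

*Proof:* Recognition follows from Theorems 2(a) and 3. Since $N$ is exponential, the chase has at most triply exponential size, and it can be built and queried in 3EXPTIME.

For hardness, take the facts $lev(0,\vec0)$ and $lev(1,\vec0)$, the rule $lev(z,\vec1)\to top(z)$, and for $1\le j\le k$ the rule
$$L_j:\ lev(u,\alpha_j),\,lev(v,\alpha_j)\to pair(z,u,v),\,lev(z,\beta_j).$$
In a walk, the rules $L_j$ occur consecutively and are linked by $lev$-atoms. If the walk is feasible, read each unified counter as a number, with every term other than $1$ counting as $0$. Each $L_j$ increases this number by one, so the weight is below $2^k$.

Let $E_\ell$ be the set of terms whose counter is $\ell$ in the chase. These sets are disjoint, $E_0=\{0,1\}$, and $pair$ is a bijection between $E_{\ell+1}$ and $E_\ell^2$. So $|E_\ell|=\exp_2(\ell)$, and $top$ holds of $\exp_2(2^k-1)\ge\exp_3(k-1)$ terms.

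Following [5], add the facts $min(0)$, $max(1)$, $next(0,1)$ and the rules
$$\begin{aligned}
&pair(z,u,u),min(u)\to min(z)\\
&pair(z,u,u),max(u)\to max(z)\\
&pair(z,u,v),pair(z',u,v'),next(v,v')\to next(z,z')\\
&pair(z,u,v),pair(z',u',v'),next(u,u'),max(v),min(v')\to next(z,z').
\end{aligned}$$
By induction on $\ell$, they order each $E_\ell$ lexicographically. Given a linear order with $m$ elements, a Datalog program of polynomial size simulates a deterministic machine that halts in fewer than $m$ steps on a given input [8]. We apply this to the order on $top$, with $k$ polynomial in the input length. The added rules have no existential variables and produce no $lev$-atoms, so the weight bound is preserved. □

## 6 EXTENSION TO NONMONOTONIC NEGATION

Along a walk of positive rules, the information passed from one rule to the next fits in a single atom. With negation, the unified rule also records which atoms were assumed true and which false. There can be exponentially many such atoms over the current terms, and the self-blocking test keeps them consistent. They can therefore serve as a memory of exponential size.

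We use the *corridor tiling problem*. An instance consists of a finite set $T$, relations $Hor,Ver\subseteq T^2$, tiles $t_0,t_f\in T$ and a number $k\ge1$ in unary. A solution is a map $\tau:\{0,\dots,2^k-1\}\times\{1,\dots,m\}\to T$, for some $m\geq 1$, such that:

- $\tau(0,1)=t_0$ and $\tau(2^k-1,m)=t_f$;
- $(\tau(i,r),\tau(i+1,r))\in Hor$ and $(\tau(i,r),\tau(i,r+1))\in Ver$ wherever these are defined.

Solvability is EXPSPACE-complete. With $k$ columns in place of $2^k$, it is PSPACE-complete [10].

**Theorem 5.** *Every sound class of NME rule sets that includes $wa^0$ is EXPSPACE-hard to recognize. This holds even for semipositive, constant-free sets with single-atom heads and one existential variable. For such sets of arity at most 3, recognition is PSPACE-hard.*

*Proof:* By Lemma 1(a,b), it suffices to build in polynomial time a constant-free module that has a run iff a given tiling instance has a solution.

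Two variables $v_0,v_1$ replace the constants $0,1$ in $\vec0$, $\vec1$, $\alpha_j$ and $\beta_j$. We abbreviate a control atom $p(u,v_0,v_1,\vec x)$ as $p\langle\vec x\rangle$. The data predicates are the unary $lo$ and $hi$, and one predicate $t$ of arity $k+1$ for each tile $t$. We write $[t](y,\vec\imath)$ for the conjunction of $t(y,\vec\imath)$ and of $\mathbf{not}\ t'(y,\vec\imath)$ for all tiles $t'\ne t$.

The module has the following rules, for all $1\le j\le k$ and all tiles satisfying the side conditions:
$$\begin{array}{lll}
T_1:& in(u),lo(v_0),hi(v_1),\mathbf{not}\,hi(v_0),[t_0](y,\vec0)\to p_{t_0}\langle y,\vec0\rangle\\
T_2:& p_t\langle y,\alpha_j\rangle,[t'](y,\beta_j)\to p_{t'}\langle y,\beta_j\rangle&(t,t')\in Hor\\
T_3:& p_t\langle y,\vec1\rangle\to d_t\langle y\rangle\\
T_4:& d_t\langle x\rangle,[s](x,\vec0),[t'](y,\vec0)\to q_{t'}\langle x,y,\vec0\rangle&(s,t')\in Ver\\
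T_5:& q_t\langle x,y,\alpha_j\rangle,[s](x,\beta_j),[t'](y,\beta_j)\to q_{t'}\langle x,y,\beta_j\rangle&(t,t')\in Hor,\ (s,t')\in Ver\\
T_6:& q_t\langle x,y,\vec1\rangle\to d_t\langle y\rangle\\
T_7:& d_{t_f}\langle y\rangle\to out(u)
\end{array}$$
Rules $T_1$–$T_3$ scan the first row. Rules $T_4$–$T_6$ scan a later row $y$ together with the previous row $x$.

Suppose that $\tau$ is a solution. Map $v_0,v_1$ to $0,1$, name the rows by distinct terms $y_1,\dots,y_m$, and scan them in order, choosing tiles according to $\tau$. The atom $t(y_r,i)$ occurs positively only if $t=\tau(i,r)$, and negatively only if $t\neq\tau(i,r)$. So this is a run.

Conversely, every run has the form $T_1T_2^*T_3(T_4T_5^*T_6)^*T_7$. The values of $v_0$ and $v_1$ never change, and they are distinct because of the two $hi$-literals. Each scan therefore visits the addresses $0,\dots,2^k-1$ in order. Let $y_r$ be the value of $y$ in the $r$-th scan. Let $\tau(i,r)$ be the subscript of the $p$- or $q$-atom that this scan produces at address $i$. The corner and horizontal constraints hold by construction.

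For the vertical constraints, note that scan $r$ uses the atom $t(y_r,i)$ positively, with $t=\tau(i,r)$. Scan $r+1$ uses $[s](y_r,i)$ for some $s$ with $(s,\tau(i,r+1))\in Ver$. If $s\ne t$, it would use $t(y_r,i)$ negatively, which a run cannot do. Hence $s=\tau(i,r)$, and $\tau$ is a solution.

For $k$ columns, drop $v_0,v_1,lo,hi$ and move the column index into the predicate names. Tile predicates become unary and control predicates have arity at most 3. The argument is unchanged. □

By the space hierarchy theorem, no EXPSPACE-hard problem lies in PSPACE, let alone in coNP. So the self-blocking test of [1] cannot be both sound and in coNP, and neither can any condition that accepts more rule sets. The coNP bound of [1] for $Y^D$ and $Y^U$ is not affected.

**Theorem 6 (Complexity, NME rules).** *Recognizing $Y^{X+}$ or $wa^{X*}$ is in EXPSPACE, and in PSPACE for bounded arity. The problem is EXPSPACE-complete, and PSPACE-complete for each arity bound $w\geq3$, whenever the class is sound. This includes $wa^{X*}$ for correct $PG^X$. Completeness also holds for $wa^{F+}$, $wa^{D+}$ and $wa^{U+}$.*

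*Proof:* The searches in the proofs of Theorems 2(b) and 3 use space polynomial in $n+\log N$. This is exponential in general and polynomial for bounded arity. Hardness follows from Theorem 5, with Lemma 1(c) for the three named classes. □

By Proposition 1, the test $Y^{X+}$ needs only closed walks of length at most $N$. Such lengths are also necessary.

**Proposition 3.** *For each $k\ge1$, there is a semipositive set of size $O(k^2)$ that has an infinite stable model on some facts, and in which every feasible closed walk containing an existential position is longer than $2^{2^k}$. For positive sets, the same holds with $2^k$ in place of $2^{2^k}$.*

*Proof:* By Lemma 1(a,b), it suffices to give modules that have runs, all of them long. In the positive case, take $in(u)\to c(u,\vec0)$, the rules $c(u,\alpha_j)\to c(u,\beta_j)$, and $c(u,\vec1)\to out(u)$.

With negation, apply the module of Theorem 5 to a fixed tile set that counts. Each tile has a side, *left* or *inner*, and a bit value. There is a left tile $t_0$ and an inner tile $t_1$, both of value 0. The other tiles are the triples $(\sigma,b,c)$ with side $\sigma$, bits $b,c$ and value $b\oplus c$, where $c=1$ if $\sigma$ is left.

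- $Hor$ consists of $(t_0,t_1)$, $(t_1,t_1)$ and all pairs $((\sigma,b,c),(inner,b',b\wedge c))$.
- $Ver$ consists of all pairs $(t,(\sigma,b,c))$ such that $t$ has side $\sigma$ and value $b$.
- The final tile is $t_f=(inner,1,1)$.

The first row must encode 0. Each later row is uniquely determined and encodes the previous row plus one, with $c$ as the carry and the least significant bit on the left. The tile $t_f$ appears in the last column exactly at overflow, which first happens in row $2^{2^k}+1$. □

The same memory lets the unrolled test certify termination at doubly exponential depth.

**Theorem 7.** *For each $k\geq1$ there are facts and a stratified set, of total size $O(k^2)$, such that the set belongs to $wa^{X*}$ for every $X$ and the stable model has at least $\exp_4(k-1)$ terms. If $PG^X$ is correct, entailment for $wa^{X*}$ is 4EXPTIME-complete on stratified sets and coN4EXPTIME-complete on arbitrary NME sets.*

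*Proof:* Let $K=2^{2^k}$. A first group of rules creates a term for every number below $K$. Take the facts $r_0(0)$, $r_0(1)$, $one_0(1)$, $all_0(0,0)$ and $all_0(1,1)$. For $0\le j<k$, with $\vec\imath$ a tuple of $j$ variables, take the rules
$$\begin{aligned}
&r_j(x),r_j(y)\to r_{j+1}(z),c_j(z,0,x),c_j(z,1,y)\\
&c_j(z,d,x),one_j(x,\vec\imath)\to one_{j+1}(z,d,\vec\imath)\\
&c_j(z,0,x),c_j(z,1,x),all_j(x,d)\to all_{j+1}(z,d).
\end{aligned}$$
By induction on $j$, each subset of $\{0,1\}^j$ equals $\{\vec\imath\mid one_j(x,\vec\imath)\}$ for exactly one term $x$ in $r_j$.

For a set of atoms $I$, let $val_I(x)$ be the sum of $2^i$ over the addresses $i\in\{0,1\}^k$, read as numbers, such that $one_k(x,i)\in I$. In the stable model, this is a bijection from $r_k$ to $\{0,\dots,K-1\}$. The atoms $all_k(x,0)$ and $all_k(x,1)$ select the values $0$ and $K-1$.

A second group squares a set of terms each time it has verified an increment. Write $[1](x,\vec\imath)$ for $one_k(x,\vec\imath)$ and $[0](x,\vec\imath)$ for its negation. For all bits $b,c$ and $1\le j\le k$, take
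$$\begin{array}{ll}
I_1:& all_k(x,0)\to lev(0,x),lev(1,x)\\
I_2:& lev(u,x),lev(v,x),r_k(y)\to s_1(u,v,x,y,\vec0)\\
I_3:& s_c(u,v,x,y,\alpha_j),[b](x,\alpha_j),[b\oplus c](y,\alpha_j)\to s_{b\wedge c}(u,v,x,y,\beta_j)\\
I_4:& s_c(u,v,x,y,\vec1),[b](x,\vec1),[b\oplus c](y,\vec1)\to pair(z,u,v),lev(z,y)\quad\text{if } b\wedge c=0.
\end{array}$$
Finally, add $lev(z,x),all_k(x,1)\to top(z)$. The set is stratified, since only $one_k$ is negated. A scan $I_2I_3^*I_4$ performs binary addition with carry $c$. So there is a scan whose $one_k$-literals all hold in $I$ iff $val_I(y)=val_I(x)+1$, and this scan is then unique.

*Membership in $wa^{X*}$.* Consider a feasible walk. It uses rules of the first group, then rules of the second, then possibly the rule for $top$. The first group is not recursive and contributes at most $k$ to the weight. Only the rules $I_4$ contribute further.

Let $I$ be the set of all positive body atoms and head atoms of the walk, after unification. By Condition 2, every literal of the walk holds in $I$. Between two consecutive occurrences of $I_4$, the walk enters $I_2$ through one of its $lev$-atoms. Either choice identifies the new $x$ with the previous $y$. By Condition 1, the walk then performs a complete scan. So $val_I(y)$ increases by one from each occurrence of $I_4$ to the next, and the weight is at most $k+K$.

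*Size.* In the stable model, let $E_\ell$ be the set of terms $u$ such that $lev(u,x)$ holds for the $x$ of value $\ell$. Then $E_0=\{0,1\}$. The sets $E_\ell$ are disjoint, because a term created by $I_4$ has $y$ as an argument. For $\ell<K-1$, each pair in $E_\ell^2$ completes exactly one scan, so $pair$ is a bijection between $E_{\ell+1}$ and $E_\ell^2$. Hence $top$ holds of $\exp_2(K-1)\ge\exp_4(k-1)$ terms.

*Hardness.* Add the order and the machine simulation from Theorem 4. These rules have no existential variables and feed neither group, so the weight bound is preserved. This proves 4EXPTIME-hardness for stratified sets.

For a nondeterministic machine with binary choices, also add
$$top(t),\mathbf{not}\,ch_1(t)\to ch_0(t),\qquad top(t),\mathbf{not}\,ch_0(t)\to ch_1(t),$$
and let step $t$ of the simulation follow the selected choice. Stable models correspond to sequences of choices. Rejection is thus entailed iff all computations reject, which proves coN4EXPTIME-hardness.

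*Upper bounds.* Since $N$ is doubly exponential, Theorem 3 bounds all consistent derivations by a fourfold exponential. For a stratified set, evaluation stratum by stratum is such a derivation. In general, to refute entailment, guess a set $M$ of atoms within the depth bound. Check that $Q$ fails in $M$ and that $M$ is the least model of its reduct, stopping if an atom outside $M$ is derived. □

This construction relies on both negation and unrolling. If the negated literals are deleted, a scan succeeds for every $y$ of odd value and the chase is infinite, so no sound test on the positive parts accepts these sets. On a correct graph, the one-turn test $wa^{X+}$ allows only depth $n$, hence only doubly exponential models.

## 7 CONCLUSION

Composing rules along the cycles of a position graph is much more expensive than stated in [1]. Elementary cycles give an unsound test. With arbitrary closed walks and unbounded arity, every sound extension of the test is PSPACE-hard, and EXPSPACE-hard once self-blocking is used. The coNP bound does hold for $wa^{U+}$, as formalized here, on positive rules of bounded arity.

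Unrolling cycles without limit costs no more in the worst case. On correct graphs, it raises the certified depth of terms from linear to exponential for positive rules, and to doubly exponential with negation. Unrolling can go no further.

Our EXPSPACE lower bound negates predicates of unbounded arity. It would be useful to know how large the graph of Proposition 1 becomes on real ontologies, where arities are typically small.

## REFERENCES

[1] J.-F. Baget, F. Garreau, M.-L. Mugnier, and S. Rocher, 'Extending acyclicity notions for existential rules', *ECAI*, 2014. Numbering refers to the long version, arXiv:1407.6885.

[2] J.-F. Baget, M. Leclère, M.-L. Mugnier, and E. Salvat, 'On rules with existential variables: Walking the decidability line', *Artificial Intelligence*, 175, 2011.

[3] C. Beeri and M. Y. Vardi, 'The implication problem for data dependencies', *ICALP*, 1981.

[4] M. Calautti, G. Gottlob, and A. Pieris, 'Chase termination for guarded existential rules', *PODS*, 2015.

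[5] A. Calì, G. Gottlob, and A. Pieris, 'Query answering under non-guarded rules in Datalog+/-', *RR*, 2010.

[6] M. A. Casanova, R. Fagin, and C. H. Papadimitriou, 'Inclusion dependencies and their interaction with functional dependencies', *JCSS*, 28, 1984.

[7] B. Cuenca Grau, I. Horrocks, M. Krötzsch, C. Kupke, D. Magka, B. Motik, and Z. Wang, 'Acyclicity notions for existential rules and their application to query answering in ontologies', *JAIR*, 47, 2013.

[8] E. Dantsin, T. Eiter, G. Gottlob, and A. Voronkov, 'Complexity and expressive power of logic programming', *ACM Computing Surveys*, 33, 2001.

[9] A. Deutsch, A. Nash, and J. Remmel, 'The chase revisited', *PODS*, 2008.

[10] P. van Emde Boas, 'The convenience of tilings', in *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[11] R. Fagin, P. G. Kolaitis, R. J. Miller, and L. Popa, 'Data exchange: semantics and query answering', *Theoretical Computer Science*, 336, 2005.

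[12] M. Gelfond and V. Lifschitz, 'The stable model semantics for logic programming', *ICLP/SLP*, 1988.

[13] A. Y. Halevy, I. S. Mumick, Y. Sagiv, and O. Shmueli, 'Static analysis in Datalog extensions', *JACM*, 48, 2001.

[14] A. Karimi, H. Zhang, and J.-H. You, 'Restricted chase termination for existential rules: a hierarchical approach and experimentation', arXiv:2005.05423, 2020.

[15] N. Küchenmeister, A. Ivliev, D. Arndt, and M. Krötzsch, 'Stratified negation in RDF rules: A correct approach (extended version)', arXiv:2607.28778, 2026.

[16] D. Magka, M. Krötzsch, and I. Horrocks, 'Computing stable models for nonmonotonic existential rules', *IJCAI*, 2013.

[17] B. Marnette, 'Generalized schema-mappings: from termination to tractability', *PODS*, 2009.

[18] H. Zhang, Y. Zhang, and J.-H. You, 'Existential rule languages with finite chase: Complexity and expressiveness', *AAAI*, 2015.

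## Appendix

We first restate compatibility as a condition on individual rules. Let $Cst$ be the set of constants of $\mathcal R$. Call a predicate *tracked* if it occurs negated in $\mathcal R$.

An *annotation* of a set of terms $D\supseteq Cst$ is a pair $(\lambda,I)$. Here $\lambda$ is a partial map from $D\setminus Cst$ to the existential variables of $\mathcal R$, and $I$ is a set of atoms over $D$ with tracked predicates. A substitution $\pi:vars(R)\to D$ *fits* the annotation if:

- **(A1)** $I$ contains all tracked atoms of $\pi(B^+\cup H)$ and no atom of $\pi(B^-)$;
- **(A2)** for each existential variable $z$ of $R$, we have $\lambda(\pi(z))=z$, and $\pi(z)\ne\pi(v)$ for all other variables $v$ of $R$;
- **(A3)** if $x\in vars(B^+)$ and $\lambda(\pi(x))=z$, then $z$ reaches every position of $x$ in $B^+$.

**Lemma 2.** *A walk is compatible iff there are substitutions $\pi_0,\dots,\pi_m$ for its rules that fit a common annotation and satisfy $\pi_{i-1}(h_{i-1})=\pi_i(b_i)$ for $1\le i\le m$.*

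*Proof:* Given such substitutions, equivalent terms have equal images. This gives Condition 1, and (A1), (A2), (A3) give Conditions 2, 3, 4.

Conversely, let the walk be compatible. Map each variable to its class, identifying a class with its constant if it has one. Let $I$ consist of the tracked atoms in the images of the positive bodies and heads.

No class contains two existential variables. Within one copy of a rule, this is Condition 3. Suppose that $z$ in $R_i$ and $z'$ in $R_j$ are equivalent, with $i<j$. Their class has no constant, so a chain of identifications from $z$ to $z'$ passes through a variable of $b_j$. This contradicts Condition 3 for $z'$.

We can thus label each class by its existential variable, if it has one. Conditions 2, 3, 4 then give (A1), (A2), (A3). □

**Proposition 1.** *The compatible walks are the walks traced from initial states in a graph with at most $N$ states, whose initial states and edges can be verified, given $PG^X(\mathcal R)$, in nondeterministic time polynomial in $n+\log N$.*

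*Proof:* A *step* for a rule $R$ is a substitution $\pi$ together with an annotation of $\pi(vars(R))\cup Cst$ that it fits. The *type* of an atom $a$ of $R$ in this step consists of $\pi(a)$ and the restriction of the annotation to $terms(\pi(a))\cup Cst$. Types are taken up to renaming of the terms outside $Cst$.

A *state* is a pair $([h,j],\theta)$, where $[h,j]$ is a head position and $\theta$ is a type with the predicate of $h$. It is *initial* if $h$ has type $\theta$ in some step. For each walk $[h,j]\to[b,j]\to[h',j']$, there is an edge from $([h,j],\theta)$ to $([h',j'],\theta')$ if some step gives $b$ the type $\theta$ and $h'$ the type $\theta'$.

There are at most $n$ head positions. A type has at most $(2n)^w$ choices for the atom, $(2n)^w$ for the labels, and $2^{n(2n)^w}$ for the set of tracked atoms. The last factor is 1 for positive rules. So there are at most $N$ states. A step involves at most $n$ terms and $n^{w+1}$ tracked atoms, and no tracked atoms for positive rules. It can be guessed and checked in the stated time.

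A compatible walk is traced by a path from an initial state: take the substitutions of Lemma 2 and restrict the annotation to each of them.

Conversely, take such a path. Choose steps $(\pi_i,\lambda_i,I_i)$ over term sets $D_i$ that witness its initial state and its edges. For $i=1,\dots,m$ in turn, rename the terms of step $i$ outside $Cst$ so that $\pi_i(b_i)=\pi_{i-1}(h_{i-1})$ and all its other terms outside $Cst$ are new. This is possible because the two atoms have the same type. The terms that step $i$ shares with earlier steps are then exactly those of
$$S_i=terms(\pi_i(b_i))\cup Cst\subseteq D_{i-1},$$
and steps $i-1$ and $i$ have the same annotation on $S_i$.

We show by induction on $i$ that the union of annotations $0,\dots,i$ restricts to annotation $l$ on $D_l$, for every $l\le i$. An atom of $I_i$ over an earlier $D_l$ is over $S_i$, so it already belongs to $I_{i-1}$. An atom of the earlier union that is over $D_i$ is also over $S_i$. It belongs to $I_{i-1}$ by the induction hypothesis, hence to $I_i$. The same argument applies to labels.

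Thus all $\pi_i$ fit the union of the annotations, and the walk is compatible by Lemma 2. □

**Proposition 2.** *If $PG^X$ is correct and a consistent derivation produces a term of depth $d\geq1$, then there is a compatible walk of weight $d$.*

*Proof:* Label each ground term $f_z(\dots)$ by $z$, and let $I$ be the set of tracked atoms in the result of the derivation. We first show that every application $(R,\pi)$ of the derivation fits this annotation. Consistency gives (A1).

For (A2), distinct existential variables have distinct function symbols. Suppose that $\pi(z)=\pi(v)$ for a body variable $v$. Then $\pi(z)$ was created by an earlier application of $R$ with the same frontier values. So $(R,\pi)$ adds no new atom, which is excluded.

We prove (A3) by induction along the derivation. Let $x$ occur at $[b,j]$, with $\pi(x)$ labelled $z$. The atom $\pi(b)$ is not in $F$, so it was first produced by an earlier application, from some head atom $h$. Correctness gives the edge $[h,j]\to[b,j]$. The position $[h,j]$ holds either $z$ or a frontier variable. In the second case, $z$ reaches a body position of that variable by the induction hypothesis, and this position has an edge to $[h,j]$. In both cases, $z$ reaches $[b,j]$.

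Now suppose that $(R,\pi)$ is the first application to produce $\pi(h)$, and that the $j$-th argument of $\pi(h)$ has depth $d\ge1$. By induction along the derivation, we build a walk of weight $d$ that ends at $[h,j]$ and is instantiated by applications of the derivation, the last being $(R,\pi)$.

If $[h,j]$ is existential and $d=1$, take the walk of length 0. Otherwise, choose a frontier variable $x$ as follows. If $[h,j]$ is existential, take one whose image has depth $d-1$. If not, take the variable at $[h,j]$, whose image has depth $d$.

Let $[b,l]$ be a position of $x$ in $B^+$. The atom $\pi(b)$ contains a functional term, so it was first produced by an earlier application, from some head atom $h'$. The induction hypothesis gives a walk ending at $[h',l]$ whose weight is the depth of $\pi(x)$. By correctness, it extends by $[h',l]\to[b,l]\to[h,j]$ to a walk of weight $d$. This walk is compatible by Lemma 2. □
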